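# The Fewest Partitions by Parallel Planes

Claude

*Autonomous unpublished manuscript*

**Abstract**

All sets of $N$ points in general position in $\mathbb{R}^n$ have the same number of partitions by one hyperplane. This paper asks whether that remains true, asymptotically, for a fixed number $k\ge2$ of parallel hyperplanes. In the plane it does not: the least number is asymptotically $2(1-2^{-k})/k$ times the greatest. In dimensions three and four it does. For fixed $n\ge5$ it is proved to within a factor that tends to $1$ as $k$ grows, and in full subject to a conjecture on collinear triples. The proofs rest on a result valid for every point set in every fixed dimension: all but $o(N^{n+k-1})$ of the partitions determine the order of their blocks, up to reversal.

## 1 Introduction

A set in $\mathbb{R}^n$ is in *general position* if any $n+1$ or fewer of its points are affinely independent. Every such set of $N$ points can be partitioned by a hyperplane in exactly $\sum_{i=0}^n\binom{N-1}{i}$ ways [6]. The capacity of a threshold element therefore does not depend on how its inputs are arranged.

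For multilevel threshold elements, the corresponding quantity is the number $P(X,k)$ of partitions of a set $X$ by $k$ parallel hyperplanes that avoid $X$. (A partition is an unordered family of non-empty blocks, here at most $k+1$ of them.) Anthony [1] studied its maximum $P(N,k,n)$ over sets of $N$ points. This paper concerns the opposite question: what is the *minimum* $P_{\min}(N,k,n)$ over sets of $N$ points in general position, and is it asymptotic to the maximum?

Throughout, $n,k\ge2$ are fixed, $d=n+k-1$, and $s(d,k)$ is the Stirling number of the second kind. Implied constants depend only on $n$ and $k$. The maximum is asymptotic to $s(d,k)\binom Nd$, and the minimum behaves as follows.

- For $n=2$ it is asymptotic to $(k+1)(1-2^{-k})\binom Nd$, which is smaller (Theorem 5.1).
- For $n=3,4$ it is asymptotic to the maximum (Theorem 6.4).
- For $n\ge5$ the answer is incomplete. The ratio of minimum to maximum is asymptotically at least $1-C_nk^{-(n-1)/3}$, where $C_n$ depends only on $n$ (Theorem 6.3). The ratio tends to $1$ if a conjecture on collinear triples holds (Theorem 6.5).

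## 2 Previous work

The best bounds I know of are the following. The lower is due to Olafsson and Abu-Mostafa [17], and the upper to Anthony [1], who also disproved a bound claimed by Ngom *et al.* [16].

**Theorem 2.1** *If $X$ consists of $N$ points in general position in $\mathbb{R}^n$, then*
$$\sum_{i=0}^{d}\binom{N-1}{i}\le P(X,k)\le\sum_{i=0}^{d}\binom{Nk-1}{i}.$$

Asymptotically, this places $P(X,k)/\binom Nd$ between $1$ and $k^d$. Anthony's proof counts cells in a space of parameters. There are two obstacles to using those cells for a lower bound.

First, many cells may give the same partition, because the blocks may be separable in several orders. On the vertices of a simplex, which provide the counterexample in [1], every order is possible.

Secondly, general position allows coincidences of direction, and these destroy cells. For example, Cover's formula for linearly inducible orderings [7] gives twelve orderings of four points in the plane, but a square has only eight, so that formula needs a stronger hypothesis. Call $X$ *generic* if the differences $x-y$ along the edges of any forest on $X$ with at most $n$ edges are linearly independent. Every finite set has arbitrarily small generic perturbations.

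The closest earlier result on a minimum is Ungar's theorem on the number of directions determined by a planar set [19], and Section 5 uses the same rotating projection. The number $s(d,k)$, as a count of parallel hyperplanes through $d$ points, appears in work of Hubard and Soberón on bisecting measures [12].

## 3 A refinement of the cell count

Let $X$ be any set of $N$ points. A vector $p=(w,\theta_1,\dots,\theta_k)\in\mathbb{R}^{d+1}$ with $\theta_1<\dots<\theta_k$ *realizes* $f:X\to\{0,\dots,k\}$ if
$$\theta_{f(x)}<w\cdot x<\theta_{f(x)+1}\qquad(x\in X),$$
where $\theta_0=-\infty$ and $\theta_{k+1}=\infty$. A *labelling* is a function realized by some $p$. The vectors realizing it form an open convex set. As in [1], let $H_{x,j}$ be the hyperplane $w\cdot x=\theta_j$ in parameter space.

Choose $\xi\in\mathbb{R}^n$ outside every proper subspace spanned by differences of points of $X$. Let $A\cong\mathbb{R}^d$ be the affine space $w\cdot\xi=1$, and let $\mathcal L(X)$ be the set of labellings realized in $A$. For each labelling $f$, either $f$ or its *reversal* $k-f$ belongs to $\mathcal L(X)$. If both do, then by convexity $f$ is realized in the $d$-dimensional subspace $w\cdot\xi=0$, so there are $O(N^{d-1})$ such $f$. There are also only $O(N^{d-1})$ labellings that are not surjective, since their partitions need only $k-1$ hyperplanes.

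A *frame* is a $d$-subset of $X$ partitioned into $k$ non-empty *classes*. It is *simple* if, up to scale, exactly one non-zero $w$ is constant on each class, and the hyperplane normal to $w$ through each class contains no point of $X$ outside that class. Every frame of a generic set is simple.

**Lemma 3.1** *The size of $\mathcal L(X)$ is at least the number of simple frames, and at most $s(d,k)\binom Nd+O(N^{d-1})$.*

**Proof:** The lower bound is the usual lowest-vertex argument [14]. A simple frame determines a point $v\in A$ with increasing thresholds. Exactly $d$ of the $H_{x,j}$ pass through $v$, they meet in $A$ only at $v$, and they determine the frame. Fix a generic linear height function on $A$. Exactly one of the $2^d$ orthants at $v$ has $v$ as its lowest point. Let $f_v$ be the labelling realized in that orthant near $v$. Then $v$ is the unique lowest point of the closure of the set realizing $f_v$ in $A$, so $v\mapsto f_v$ is injective.

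For the upper bound, add the hyperplanes $\theta_i=\theta_j$ to the $H_{x,j}$. By symmetry in the thresholds, the resulting arrangement in $A$ has $k!\,|\mathcal L(X)|$ cells. By deletion and restriction, an affine arrangement has no more cells than it has sets of hyperplanes with independent normals. Only $O(N^{d-1})$ such sets involve fewer than $d$ points of $X$. Each of the others consists of $d$ hyperplanes $H_{x,j}$ with distinct $x$. Every $j$ must occur, since otherwise all $d$ hyperplanes are parallel to the $\theta_j$-axis. There are at most $k!\,s(d,k)\binom Nd$ of these sets. ∎

The next proof uses the sampling method of Clarkson and Shor [4]. It also uses the zone theorem [8]: in an arrangement of $r$ hyperplanes in $\mathbb{R}^d$, the cells meeting a further hyperplane have $O(r^{d-1})$ vertices in total.

**Lemma 3.2** *For $1/N\le\varepsilon\le1$, only $O(\varepsilon N^d)$ labellings use some label fewer than $\varepsilon N$ times.*

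**Proof:** Labellings survive small perturbations, so assume that $X$ is generic. By Lemma 3.1, all but $O(N^{d-1})$ members of $\mathcal L(X)$ then have the form $f_v$. Fix a label $m$, and let $T$ be the number of $v$ for which $f_v$ uses $m$ fewer than $\varepsilon N$ times.

Form $Y\subseteq X$ by keeping each point independently with probability $q=1/(2\varepsilon N)$. For each such $v$, with probability at least $q^d/2$ the set $Y$ contains the frame of $v$ and no other point labelled $m$. In that event, slightly narrow the interval $(\theta_m,\theta_{m+1})$ and perturb the other thresholds. This gives a cell of the arrangement $\{H_{y,j}:y\in Y\}$ in $A$, with vertex $v$, in which label $m$ is unused.

If $0<m<k$, this cell meets the hyperplane $\theta_m=\theta_{m+1}$. If $m=0$ or $m=k$, it meets $\theta_1=-R$ or $\theta_k=R$, respectively, for all large $R$. The zone theorem gives
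$$Tq^d/2=O\big(\mathbb E\,|Y|^{d-1}\big)=O(\varepsilon^{1-d}),$$
and so $T=O(\varepsilon N^d)$. ∎

## 4 The order of the blocks

Call a surjective labelling $f$ *ambiguous* if $\pi\circ f$ is also a labelling for some non-monotone permutation $\pi$ of $\{0,\dots,k\}$.

A family of functions *shatters* points $t_1,\dots,t_d$ if there are labels $a_e<b_e$ such that all $2^d$ choices of values $f(t_e)\in\{a_e,b_e\}$ occur in it. By Natarajan's lemma [15], a family of functions $X\to\{0,\dots,k\}$ that shatters no $d$ points has $O(N^{d-1})$ members.

The Poincaré–Miranda theorem [13] is also needed. It states that a continuous map $h:[0,1]^d\to\mathbb{R}^d$ has a zero if, for each $e$, $h_e\le0$ on the face $\mu_e=0$ and $h_e\ge0$ on the face $\mu_e=1$.

**Lemma 4.1** *Fix $c_0,\dots,c_k\in X$ and a non-monotone permutation $\pi$. There are $O(N^{d-1})$ labellings $f$ such that $f(c_m)=m$ for all $m$ and $\pi\circ f$ is a labelling.*

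**Proof:** For $1\le i\le k$, define linear forms
$$\alpha_i(p)=\theta_i-w\cdot c_{i-1},\qquad\beta_i(p)=w\cdot c_i-\theta_i.$$
For $I\subseteq\{1,\dots,k\}$, let $K_I$ be the convex cone on which all these forms are positive, $\alpha_i\le\beta_i$ for $i\in I$, and $\alpha_i\ge\beta_i$ for $i\notin I$. Each $f$ in the lemma is realized in some $K_I$. It suffices to show that those realized in a given $K_I$ shatter no $d$ points.

Suppose that they shatter $t_1,\dots,t_d$, with labels $a_e<b_e$. The plan is to show that certain linear systems have only one solution up to scale, and then to build another from the two orders.

*Step 1: the linear systems.* For $\mu\in[0,1]^d$, define $\ell^\mu:\mathbb{R}^{d+1}\to\mathbb{R}^d$ by
$$\ell^\mu_e(p)=w\cdot t_e-(1-\mu_e)\theta_{a_e+1}-\mu_e\theta_{b_e}.$$
This is negative if $p$ gives $t_e$ the label $a_e$, and positive if $p$ gives it $b_e$. Hence the convex set $\ell^\mu(K_I)$ meets every open orthant, and so it spans $\mathbb{R}^d$ and contains the origin. The kernel of $\ell^\mu$ is therefore a line, spanned by a vector $p(\mu)\in K_I$. Normalized by $\theta_k-\theta_1=1$, this vector is continuous in $\mu$.

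Let $K'$ be the convex cone of vectors $p'=(w',\theta')$ giving each $c_m$ the label $\pi(m)$. Write
$$l_m=\theta'_{\pi(m)},\qquad u_m=\theta'_{\pi(m)+1},$$
so that block $m$ occupies the interval $(l_m,u_m)$. The same argument, applied to the labellings $\pi\circ f$, gives a continuous $p'(\mu)\in K'$ with
$$w'\cdot t_e=(1-\mu_e)\min(u_{a_e},u_{b_e})+\mu_e\max(l_{a_e},l_{b_e})\qquad(1\le e\le d).$$

*Step 2: combining the two orders.* Call $i$ a *descent* if $\pi(i-1)>\pi(i)$, and an *ascent* otherwise. Both kinds occur. Given $p\in K_I$ and $p'\in K'$, put $\Delta_i=l_{i-1}-u_i\ge0$ for each descent $i$, and let
$$\rho=\max_{i\text{ a descent}}\frac{\Delta_i}{\min(\alpha_i(p),\beta_i(p))}.$$
Define $\tilde p=(\tilde w,\tilde\theta)$ by $\tilde w=\rho w+w'$ and
$$\tilde\theta_j=\begin{cases}\rho\theta_j+u_j& j\text{ a descent},\ j\in I,\\ \rho\theta_j+l_{j-1}& j\text{ a descent},\ j\notin I,\\ \max_{0\le a<j}\big(\rho\theta_{a+1}+\min(u_a,u_j)\big)& j\text{ an ascent}.\end{cases}$$
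This is continuous in $p$ and $p'$.

Let $i$ be a descent attaining $\rho$. If $i\in I$, then $\alpha_i(\tilde p)<\rho\alpha_i(p)-\Delta_i=0$. If $i\notin I$, then $\beta_i(\tilde p)<\rho\beta_i(p)-\Delta_i=0$. At an ascent $j$, however, $\alpha_j(\tilde p)+\beta_j(\tilde p)=\tilde w\cdot(c_j-c_{j-1})>0$. Thus
$$\tilde p\text{ is not a real multiple of a vector in }K_I.\tag{1}$$

*Step 3: bounds on the new thresholds.* I claim that, for $0\le a<j\le b\le k$,
$$\rho\theta_{a+1}+\min(u_a,u_j)\le\tilde\theta_j\le\rho\theta_b+\max(l_{j-1},l_b).\tag{2}$$
For a descent $j$, this follows from $u_j\le l_{j-1}$. For an ascent, it is enough to prove
$$\min(u_a,u_j)-\max(l_{j-1},l_b)\le\rho(\theta_b-\theta_{a+1}).\tag{3}$$
If the left side is positive, it is the total length of the disjoint intervals $(l_m,u_m)$ with
$$\max(\pi(j-1),\pi(b))\le\pi(m)\le\min(\pi(a),\pi(j)).$$
Each such $m$ is missing from at least one of the sequences $a,\dots,j-1$ and $j,\dots,b$. Along that sequence, $\pi$ starts above $\pi(m)$, ends below it, and never equals it. Hence $(l_m,u_m)\subseteq(u_i,l_{i-1})$ for some descent $i$ with $a<i<j$ or $j<i\le b$.

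In the first range, $\Delta_i\le\rho\beta_i(p)\le\rho(\theta_{i+1}-\theta_i)$. In the second, $\Delta_i\le\rho\alpha_i(p)\le\rho(\theta_i-\theta_{i-1})$. Summing over both ranges proves (3).

*Step 4: the contradiction.* Let $\tilde p(\mu)$ be formed from $p(\mu)$ and $p'(\mu)$, and put $h(\mu)=\ell^{\mathbf 1-\mu}(\tilde p(\mu))$. Write $a=a_e$ and $b=b_e$. When $\mu_e=0$, (2) with $j=b$ gives
$$h_e=\rho\theta_{a+1}+\min(u_a,u_b)-\tilde\theta_b\le0.$$
When $\mu_e=1$, (2) with $j=a+1$ gives
$$h_e=\rho\theta_b+\max(l_a,l_b)-\tilde\theta_{a+1}\ge0.$$
So $h(\mu)=0$ for some $\mu$. Then $\tilde p(\mu)$ is a multiple of $p(\mathbf 1-\mu)$, contradicting (1). ∎

**Theorem 4.2** *Any set $X$ of $N$ points in $\mathbb{R}^n$ has $O(N^{d-1/(k+2)})$ ambiguous labellings. Consequently,*
$$P(X,k)=|\mathcal L(X)|+O(N^{d-1/(k+2)}).$$

**Proof:** Summing Lemma 4.1 over $\pi$ and $c_0,\dots,c_k$ gives
$$\sum_{f\text{ ambiguous}}\ \prod_{m=0}^k|f^{-1}(m)|=O(N^{d+k}).$$
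Hence $O(\varepsilon^{-k-1}N^{d-1})$ ambiguous labellings use every label at least $\varepsilon N$ times. By Lemma 3.2 there are $O(\varepsilon N^d)$ others. Take $\varepsilon=N^{-1/(k+2)}$.

Every partition comes from a member of $\mathcal L(X)$. Distinct members give the same partition only if they are non-surjective, ambiguous, or reversals of each other. The second statement follows. ∎

Together with Lemma 3.1, this gives the following.

**Corollary 4.3** *Both $P(N,k,n)$ and, for every generic set $X$ of $N$ points, $P(X,k)$ are equal to $s(d,k)\binom Nd+O(N^{d-1/(k+2)})$.*

## 5 A tight lower bound in the plane

**Theorem 5.1** *As $N\to\infty$,*
$$P_{\min}(N,k,2)\sim(k+1)(1-2^{-k})\binom N{k+1},$$
*and regular polygons attain this asymptotically. Every constant between $(k+1)(1-2^{-k})$ and $s(k+1,k)=\binom{k+1}2$ is the limit of $P(X,k)/\binom N{k+1}$ for some sequence of planar sets in general position.*

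**Proof:** For each direction $u$ determined by $X$, let $m_u$ be the number of pairs of points with that direction. These pairs are disjoint, so $m_u\le\lfloor N/2\rfloor$. Also $\sum_um_u=\binom N2$.

Move $w$ along the line $w\cdot\xi=1$. Each surjective labelling is realized during an open interval. When $w$ is perpendicular to $u$, the points have $N-m_u$ distinct projections, and just afterwards they have $N$. The number of intervals beginning at that moment is therefore $\phi(m_u)$, where
$$\phi(m)=\binom{N-1}k-\binom{N-1-m}k.$$
Another $\binom{N-1}k$ intervals have no beginning. By Theorem 4.2,
$$P(X,k)=\sum_u\phi(m_u)+o(N^{k+1}).$$

Since $\phi$ is concave and $\phi(0)=0$, the ratio $\phi(m)/m$ is non-increasing. The sum is therefore at least
$$\binom N2\frac{\phi(\lfloor N/2\rfloor)}{\lfloor N/2\rfloor}=(1-2^{-k})\frac{N^{k+1}}{k!}+O(N^k).$$
A regular $N$-gon has $N$ directions, each with $m_u=N/2+O(1)$, so it attains this value.

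Finally, replace the vertices of the polygon one at a time by points that create no collinear triples or parallel pairs. Each replacement changes the sum by $O(N^k)$. At the end, the sum is $\binom N2\phi(1)\sim\binom{k+1}2\binom N{k+1}$. ∎

## 6 Lower bounds in higher dimensions

In this section $n\ge3$ and $X$ is in general position. By Lemma 3.1 and Theorem 4.2, the task is to show that most frames are simple. One fact is used repeatedly:

(G) *A proper affine flat contains at most $n$ points of $X$, so it contains a uniformly random point of $X$ with probability at most $n/N$.*

Let $M=\binom N2$. For a linear subspace $U$, let $m(U)$ be the number of pairs from $X$ whose difference lies in $U$. By (G), $m(U)\le nN$ when $U$ is proper. Since no four points are coplanar, $m(U)\le1$ when $\dim U=1$. This last property is the one that fails in the plane.

The next two lemmas follow ideas of Beck [2]. They use the Szemerédi–Trotter theorem [18]: for $r\ge2$, the number of lines containing at least $r$ of $M$ points in a real projective space is $O(M^2/r^3+M/r)$.

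Let $\tau_j(h)$ be the probability that $m(U)>h$, where $U$ is spanned by the differences of $j$ independent random pairs.

**Lemma 6.1** *For $1\le j\le n-1$ and fixed $0<\gamma\le1$, there is $c>0$ such that $\tau_j(N^\gamma)\le N^{-c}$ for all large $N$.*

**Proof:** The case $j=1$ is immediate. For $j\ge2$, it suffices to show that for $h\ge2$,
$$\tau_j(h+h^8)\le2\tau_{j-1}(h)+O(1/h+h^2/N),$$
since one may then take $h=N^{\gamma/9}$ and use induction.

Let $W$ be spanned by the first $j-2$ differences. The differences outside $W$ give a set $Z$ of at most $M$ points in the projective space of $\mathbb{R}^n/W$. Weight each point by the number of pairs giving it. Every line has total weight at most $nN$. Except with probability $2\tau_{j-1}(h)+O(1/N)$, we have $m(W)\le h$, and the last two pairs give distinct points of weight at most $h$. Consider the line joining these points.

By the Szemerédi–Trotter theorem, $O(M^2/h^3+MN)$ pairs of points of $Z$ lie on lines with more than $h^3$ points. Each such pair, with both weights at most $h$, is chosen with probability $O(h^2/M^2)$. These lines contribute $O(1/h+h^2/N)$.

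Suppose next that the line has at most $h^3$ points, one of weight greater than $h^5$. There are at most $M/h^5$ choices for that point and $M$ for the first of the two pairs. These fix the line, leaving at most $h^4$ choices for the second pair. This contributes at most $1/h$.

In all other cases, $m(U)\le h+h^8$. ∎

A *pattern* is a partition of $\{1,\dots,d\}$ into $k$ classes. Fix a pattern, and choose $x_1,\dots,x_d\in X$ independently and uniformly. Call the first point in each class its *root*. Let $V$ be spanned by the $n-1$ differences between the other points and their roots. Revealing the roots first, (G) shows that each difference lies in any previously determined proper subspace with probability at most $n/N$.

**Lemma 6.2** *There is $\eta>0$ such that $m(V)\ge N^{1-\eta}$ with probability $O(N^{-\eta})$.*

**Proof:** Choose $0<c\le1$ so that $\tau_j(N^{1/2})=O(N^{-c})$ for all $j\le n-1$. Put $\eta=c/(2n)$ and $r=N^{1-\eta}$. Call a proper subspace $U$ *rich* if $m(U)\ge2^{-n}r$ and $m(U')\le m(U)/2$ for every subspace $U'\subsetneq U$. If $m(V)\ge r$, then $V$ contains a rich subspace: take $U\subseteq V$ of least dimension with $m(U)\ge2^{\dim U-n}r$.

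A rich subspace of dimension $j$ is spanned by at least $(2^{-n-1}r)^j$ sequences of $j$ pairs. The number of such subspaces is therefore $O(M^jN^{-c}/r^j)=O(N^{j+j\eta-c})$.

If $V$ contains a given $j$-dimensional $U$, then at least $j$ of the $n-1$ differences lie in the proper subspace spanned by $U$ and the earlier differences. This has probability $O(N^{-j})$. Summing over rich $U$ completes the proof. ∎

Call a pattern *exceptional* if it has at least two classes of size greater than one, and at least $n-1$ elements in classes of size greater than two. Let $s^*(d,k)$ be the number of other patterns.

**Theorem 6.3** *For $n\ge3$ there is $c>0$ such that*
$$P_{\min}(N,k,n)\ge s^*(d,k)\binom Nd-O(N^{d-c}).$$
*Moreover, $s^*(d,k)\ge(1-C_nk^{-(n-1)/3})\,s(d,k)$, where $C_n$ depends only on $n$.*

**Proof:** Fix any pattern. By (G), with probability $1-O(1/N)$, the difference of any two roots forms a basis together with the $n-1$ differences spanning $V$. By Lemma 6.2, after discarding $O(N^{d-\eta})$ tuples we may assume this, and also that $m(V)<N^{1-\eta}$. The tuple is then a frame whose classes lie in distinct cosets of the hyperplane $V$.

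If the frame is not simple, one of these cosets contains a further point $y\in X$. Add $y$ to that class. The $d+1$ points satisfy a non-trivial relation $\sum\lambda_zz=0$, unique up to scale, whose coefficients sum to zero on each class. Its support cannot meet a class in just one point.

Suppose that the support meets some class in exactly two points $z,z'$. Then $z-z'$ lies in the span $W\subseteq V$ of the differences within the other classes. The other $d-1$ points determine $W$, and $m(W)<N^{1-\eta}$. There are thus $O(N^{d-\eta})$ extended tuples of this kind.

Call the remaining extended tuples *compound*. In these, every class meeting the support does so in at least three points. By general position, the support has at least $n+2$ points, and so by (G) it meets at least two classes. Removing $y$ lowers the number of points in classes of size greater than two by at most three. So compound tuples arise only from exceptional patterns.

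Each frame arises from $d!$ pairs consisting of a tuple and a pattern. Lemma 3.1 and Theorem 4.2 now give the first statement.

A pattern with $t$ classes of size greater than one has $n-1+t$ elements in them. For fixed $n$ and $1\le t\le n-1$, the number of such patterns has order $k^{n-1+t}$ as $k\to\infty$. Summing $|C|-2$ over these $t$ classes $C$ gives $n-1-t$, which is at least $(n-1)/3$ for an exceptional pattern. Comparison with $t=n-1$ gives the second statement. ∎

It remains to count compound tuples. In dimension four this can be done with a theorem of Guth and Katz [11]: if $L$ lines in $\mathbb{R}^3$ have $O(\sqrt L)$ in any plane or regulus, then for $2\le r\le\sqrt L$ only $O(L^{3/2}/r^2)$ points lie on at least $r$ of them.

**Theorem 6.4** *For $n=3$ or $4$ there is $c>0$ such that every set $X$ of $N$ points in general position in $\mathbb{R}^n$ satisfies*
$$P(X,k)=s(d,k)\binom Nd+O(N^{d-c}).$$

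**Proof:** The upper bound is Corollary 4.3. For $n=3$ no pattern is exceptional, so Theorem 6.3 gives the lower bound.

For $n=4$, a compound tuple consists of $k-2$ singletons and two triangles whose planes are parallel to a common non-zero vector. Each triangle of $X$ gives a line in the projective three-space of directions. By general position these $L=\binom N3$ lines are distinct. We must count the intersecting pairs, and may work in an affine chart containing all the intersections.

At most $N$ of the lines pass through any direction $u$. Indeed, if $u$ is the direction of a pair $x,y$, then general position forces every triangle parallel to $u$ to contain $x$ and $y$. Otherwise it forces these triangles to be disjoint.

At most $N$ of the lines lie in a plane, since a family of parallel hyperplanes divides $X$ into sets of size at most four.

A regulus is the zero set of a non-degenerate quadratic form $Q$ on $\mathbb{R}^4$. Join $x$ to $y$ when $Q(x-y)=0$. The common neighbours $z$ of two points $x,x'$ lie on the hyperplane $Q(z-x)=Q(z-x')$, so there are at most four. Counting paths of length two shows that the graph has $O(N^{3/2})$ edges. Each edge is in at most four triangles, so the regulus contains $O(N^{3/2})=O(\sqrt L)$ of the lines.

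The number of intersecting pairs is therefore $\sum_{r=2}^NO(L^{3/2}/r)=O(N^{9/2}\log N)$. Since $d=k+3$, there are $O(N^{d-1/2}\log N)$ compound tuples, and the proof of Theorem 6.3 applies to every pattern. ∎

For $n\ge5$ I need the following statement.

**Hypothesis (C)** *For all $\delta>0$ and $K$ there is $c>0$ with this property. If $r$ is large, and $r$ points in the real projective plane have at most $K$ on a line and at least $\delta r^2$ collinear triples, then at least $cr$ of them lie on a cubic curve, possibly reducible.*

This is Green's form [10] of a conjecture of Elekes and Szabó [9]. The recent preprint [5] announces a theorem of this kind. I have not checked it, and so treat (C) as an assumption.

**Theorem 6.5** *If (C) holds, then $P_{\min}(N,k,n)\sim s(d,k)\binom Nd$ for every $n\ge3$.*

**Proof:** It suffices to show that there are $o(N^d)$ compound tuples. Suppose instead that, for arbitrarily large $N$, some set has $\delta N^d$ of them with the same class sizes and the same positions for the support.

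Remove three support points from one class, of size $a$. The class sizes, each reduced by one, sum to $n$, and another class has at least three points. So $a\le n-1$. The other classes supply $n-a+1$ differences, regarded as points at infinity in $\mathbb P^n$. With the remaining $a-3$ points of the chosen class, these make $n-2$ *centres*.

Since the relation is unique, the centres together with any two of the removed points are independent. Projection from the span $F$ of the centres therefore sends the three removed points to distinct collinear points of $\mathbb P^2$.

By (G), each choice of the $d-2$ remaining points has at most $nN^2$ completions. So a proportion at least $\delta/(2n)$ of the choices have at least $\delta N^2/2$ completions. For these choices (C) applies, because at most $n$ points of $X$ project into any line. It places a fixed positive proportion of $X$ on a cubic cone with vertex $F$. By averaging, for any constant $B$ there is a $B$-subset $S\subset X$ that lies on such a cone for a proportion of the choices bounded away from zero.

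Consider the common complex zeros of all cubic forms vanishing on $S$. By Bézout's theorem, the number and degrees of the components are bounded in terms of $n$. Take $B$ so large that some component $\Gamma$ contains $n+1$ points of $S$. Then $\Gamma$ spans $\mathbb P^n$ and lies on every cubic cone containing $S$. To obtain a contradiction, it is enough to show that, when the remaining points are chosen at random, $\Gamma$ projects into a cubic with probability $O(1/N)$. Note that (G) also holds for complex flats.

If $\dim\Gamma\ge2$, fix a plane tangent to $\Gamma$ at a smooth point not at infinity. Revealing the centres in turn, (G) shows that $F$ misses this plane with probability $1-O(1/N)$. The projection of $\Gamma$ is then dense in $\mathbb P^2$.

If $\Gamma$ is a curve, its degree is at least $n$. Project from the centres one at a time, beginning with those at infinity. For an irreducible curve spanning $\mathbb P^m$, $m\ge3$, projection from a point is birational with finitely many exceptions, by Segre's theorem and the trisecant lemma (see [3]). The number of exceptions is bounded, since curves of bounded degree form a constructible family.

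By (G), with probability $1-O(1/N)$, each centre avoids these exceptions and the singular points of the current curve, and each centre at infinity avoids the curve altogether. The projections from infinity then preserve the degree, and each of the others lowers it by at most one. The final irreducible curve has degree at least $n-(a-3)\ge4$, so it lies in no cubic. ∎

## 7 Discussion and conclusions

Theorem 2.1 left the leading constant for a set in general position anywhere between $1$ and $k^d$. Its exact range is now known for $n\le4$. For two hyperplanes, for example, the range is the interval $[9/4,3]$ in the plane, the single value $7$ in dimension three, and the single value $15$ in dimension four.

Olafsson and Abu-Mostafa [17] observed that exact counts for multilevel threshold elements depend on the arrangement of the inputs. For partitions, this dependence reaches the leading term in the plane, where the ratio of minimum to maximum tends to $0$ as $k$ grows. In every fixed higher dimension, Theorem 6.3 shows without any hypothesis that this ratio tends to $1$ as $k$ grows.

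Two matters remain open. For fixed $k$ and $n\ge5$, asymptotic equality is proved here only for generic sets or subject to (C), and a direct proof would be preferable. Also, the exponent in Theorem 4.2 comes from balancing two estimates, and I do not know whether the number of ambiguous labellings is always $O(N^{d-1})$.
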